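# Ellipsoidal Covers of Keep-Out Zones: A Tight Growth Law for Repeated Pairwise Merging

Claude

*Autonomous unpublished manuscript*

## Abstract

The initialization routine of the SCvx-fast algorithm of Mao and Açıkmeşe replaces intersecting keep-out zones by their minimum-volume enclosing ellipsoid. Such a cover may meet further obstacles, so the step has to be repeated to obtain disjoint zones. We determine how large the zones can become when the obstacles are unit balls in a fixed dimension $d\ge2$. Let
$$\Psi(n)=\sqrt{\ln n}\;\exp\sqrt{2\ln(d^2+1)\ln n}.$$
i) If zones are merged two at a time, the largest diameter obtainable from $n$ balls is $\exp(\Theta(\Psi(n)))$. This exceeds every polynomial and is smaller than every $\exp(n^\varepsilon)$. The lower bound holds for all merging orders at once. ii) If whole connected groups are merged at once, or if covers are recomputed from the original obstacles, the worst case is exponential. iii) For Poisson obstacles of intensity $\lambda\to0$ in a cube of side $L$, pairwise merging starts to produce a zone of macroscopic diameter when $\Psi(\ln L)$ reaches the order of $\ln(1/\lambda)$.

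## 1 Introduction

Collision avoidance is a common source of non-convexity in optimal control. When the obstacles are convex, each can be replaced by a separating half-space, and a trajectory can be improved through a sequence of convex programs. Examples are the convex feasible set algorithm [9], successive convexification with state constraints [12], and its extension SCvx-fast [11]. Overlapping obstacles complicate such methods, and planners often combine them beforehand. Dahlin and Karayiannidis [2] combine them into disjoint star-shaped sets. Kaymaz and Ure [7] repeatedly merge pairs of ellipsoids according to a threshold criterion.

In SCvx-fast, the first step of the initialization [11, Algorithm 1] covers intersecting obstacles by an ellipsoid of minimum volume. The cover occupies space that was free, and it may meet an obstacle that was isolated. That situation is not discussed in [11]. The natural response is to apply the step again until the zones are disjoint. Since SCvx-fast is designed to give up little of the feasible region, we ask how far this cascade can spread.

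Iterated enclosures have been studied for a fixed input. Guibas et al. [4] compare nested bounding spheres with spheres computed directly from the data. Mukhopadhyay, Sarker and Switzer [14] show that the greedy minimum-volume ellipsoid of a stream of points has unbounded approximation ratio. Makarychev, Manoj and Ovsiankin [10] bound the ratio for origin-symmetric inputs in terms of their aspect ratio. In our problem the cover itself decides what is absorbed next, so these results do not determine its size. We know of no earlier bound other than the exponential one that follows from John's theorem [6].

The same feedback occurs in bootstrap percolation [1, 16]. The closest model is that of Martin-Calle and Pierre-Louis [13], who study numerically the merging of random discs into convex hulls. Our treatment of random obstacles borrows two ideas from this literature: passing to a cluster of intermediate size [1], and noting that growth can stop only at an empty boundary [16]. Unlike the convex hull, the minimum-volume ellipsoid is not monotone under inclusion, so the order of merging has to be controlled.

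The growth law comes from one geometric fact. A long ellipsoid that absorbs a short obstacle cannot lengthen without also thickening, and its logarithmic length grows at most $d^2+1$ times as fast as its logarithmic thickness, up to a small error. A thicker ellipsoid needs larger obstacles to keep growing, and earlier merges must build them. The resulting recursion resembles Mahler's partition problem [3]. For fixed $d\ge2$, the contributions are:

- An upper bound for every pairwise merging order, for convex obstacles with inradius at least one and bounded diameter (Theorem 4.1).
- A matching lower bound with unit balls, which no choice of order or grouping avoids (Theorem 4.2).
- The threshold for pairwise merging of sparse Poisson unit balls, up to a constant factor in $\ln(1/\lambda)$ (Theorem 4.3).
- Exponential examples for two seemingly tighter implementations (Proposition 5.1).

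Section 2 states the problem. Section 3 studies a single merge, and Section 4 studies the cascade. Section 5 gives the exponential examples, and Section 6 concludes. We do not use the convergence analysis of [11].

## 2 Problem Formulation

Fix $d\ge2$ and put $\beta=d^2+1$. Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\Theta(\cdot)$, depend only on $d$ and may change from line to line. The closed unit ball is $B$.

For a convex body $Z$, let $a(Z)$ be half its diameter and $b(Z)$ its inradius. For an ellipsoid these are the longest and shortest semi-axes. For a compact set $S$ with interior points, $\mathcal L(S)$ denotes the ellipsoid of minimum volume containing $S$. It is unique and commutes with invertible affine maps.

**Assumption 2.1.** Every obstacle $O\subset\mathbb R^d$ is a convex body with $b(O)\ge1$ and $a(O)\le R$.

**Algorithm 1 (Repeated ellipsoidal cover).**

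1. Declare each obstacle to be a zone.
2. While two zones intersect, choose two or more zones with connected union $S$, and replace them by $\mathcal L(S)$.
3. Return the remaining zones, which are pairwise disjoint.

A *run* is any execution of Algorithm 1. It is *pairwise* if exactly two zones are chosen each time. The zones replaced in a step are the *children* of the new zone. The *size* of a zone is the number of obstacles merged into it.

**Problem 2.1.** Determine how large $a(Z)$ can be for a zone $Z$ of size at most $n$.

The answer involves the increasing function $\Psi(n)=\sqrt{\ln n}\exp\sqrt{2\ln\beta\ln n}$, defined for real $n\ge1$. We use two classical theorems.

**Theorem 2.1 (John [5, 6]).** *Let $S\subseteq B$ be compact with interior points. Then $\mathcal L(S)=B$ if and only if some probability measure $\mu$ on $S\cap\partial B$ satisfies*
$$\int u\,d\mu=0,\qquad \int uu^T\,d\mu=I/d. \tag{1}$$
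*In that case $B/d\subseteq\operatorname{conv}S$.*

**Theorem 2.2 (S-lemma [15]).** *Let $f,g$ be quadratic polynomials, with $f$ negative somewhere. If $\{f\le0\}\subseteq\{g\le0\}$, then $g\le\tau f$ everywhere for some $\tau\ge0$.*

We write ellipsoids as $z+AB$ with $A$ positive definite. If $z+AB\subseteq z'+A'B$, comparing widths gives $A^2\preceq A'^2$. In particular, the ordered semi-axes are monotone under inclusion.

## 3 The Ellipsoidal Cover Step

### 3.1 Lengthening and Thickening

**Lemma 3.1 (Elementary bounds).** *Let $E,K$ be intersecting convex bodies with $a(K)\le a(E)$, and let $Z=\mathcal L(E\cup K)$. Then $a(Z)\le2d\,a(E)$. If $E$ is an ellipsoid, then also*
$$\frac{a(Z)}{a(E)}\le\frac{\operatorname{vol}Z}{\operatorname{vol}E}\le\Big(1+\frac{2a(K)}{b(E)}\Big)^d.$$

*Proof.* The set $\operatorname{conv}(E\cup K)$ has diameter at most $4a(E)$ and contains a translate of $Z/d$. This proves the first bound. For the second, use the monotonicity of the semi-axes, and note that dilating $E$ about its center by $1+2a(K)/b(E)$ covers $K$. ∎

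The next lemma is the source of the exponent $\beta$.

**Lemma 3.2 (Lengthening forces thickening).** *In the setting of Lemma 3.1, if $E$ is an ellipsoid, then*
$$\frac{a(Z)}{a(E)}\le\Big(\frac{b(Z)}{b(E)}\Big)^{\beta}\exp\Big(C\,\frac{a(K)}{a(Z)}\Big).$$

*Proof.* Put $\eta=2a(K)/a(Z)$. If $4d\eta>1/2$, the claim follows from Lemma 3.1, so assume $4d\eta\le1/2$. Rescale the principal axes of $Z$ so that $Z=B$, with $x_1$ along a longest axis. Let $t$ be the first coordinate of a point of $E\cap K$. Then $|x_1-t|\le\eta$ on $K$.

By the S-lemma we can write $E=\{x:(x-z)^TG(x-z)\le w^2\}$, with $w>0$, in such a way that
$$P(x):=(x-z)^TG(x-z)-w^2+1-|x|^2\ge0\qquad\text{for all }x.$$
Thus $G\succeq I$ and $w\le1$. Let $\theta=1-(G^{-1})_{11}\in[0,1)$. We have $E-z\subseteq wB$, and the half-width of $E$ along $x_1$ is $w\sqrt{1-\theta}$. In the original coordinates these facts give
$$\frac{b(Z)}{b(E)}\ge\frac1w,\qquad \frac{a(Z)}{a(E)}\le\frac1{w\sqrt{1-\theta}}. \tag{2}$$

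At a point $u\in E\cap\partial B$ we have $P(u)=0$, hence $\nabla P(u)=0$, that is, $G(u-z)=u$. So the affine function $\varphi(x)=e_1^T(x-z-G^{-1}x)$ vanishes on $E\cap\partial B$. Also $|\varphi|\le2$ on $B$. Therefore $|\varphi(u)(u_1-t)|\le2\eta$ on $(E\cup K)\cap\partial B$. Integrating with (1) gives
$$|\theta/d+z_1t|\le2\eta. \tag{3}$$

We claim that
$$1-w^2\ge\frac{\theta-4d\eta}{d^2(1-\theta)}. \tag{4}$$
This is trivial if $\theta\le2d\eta$. Otherwise (3) gives $z_1t<0$, so $|t|\le|t-z_1|\le\sqrt{1-\theta}$. Using (3) again,
$$z_1^2\ge\frac{(\theta-2d\eta)^2}{d^2(1-\theta)}.$$
The point $x=z+(z_1/\theta)G^{-1}e_1$ has first coordinate $z_1/\theta$. Hence $P(x)\ge0$ implies $1-w^2\ge z_1^2/\theta$, and (4) follows.

The left side of (4) is at most one, so $1-\theta\ge1/(2\beta)$. Consequently
$$-\ln(1-\theta)\le\frac{\theta}{1-\theta}\le d^2(1-w^2)+8d\beta\eta\le2d^2\ln(1/w)+8d\beta\eta.$$
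Substituting this in (2) completes the proof. ∎

**Lemma 3.3 (Stability).** *Suppose $\mathcal L(S)=B$, and let $S'$ be a compact set with interior points within a small Hausdorff distance $\eta$ of $S$. Then $\mathcal L(S')=z+AB$ with $|z|+\|A-I\|=O(\sqrt\eta)$.*

*Proof.* Write $\mathcal L(S')=\{x:|Tx+v|\le1\}$, where $T$ is positive definite with eigenvalues $\tau_i$. Since $S'\subseteq(1+\eta)B$, we have $\det T\ge(1+\eta)^{-d}$. Every $u\in S$ satisfies $|Tu+v|\le1+\eta\|T\|$, so (1) gives
$$\operatorname{tr}(T^2)/d+|v|^2\le(1+\eta\|T\|)^2.$$
Hence $\|T\|=O(1)$, and $\sum_i(\tau_i^2-1-2\ln\tau_i)+d|v|^2=O(\eta)$. The $i$th summand is at least $(\tau_i-1)^2$. ∎

### 3.2 Forced Merges

A *configuration* is an ordered tuple of centers of unit balls. We define *forced* configurations recursively, each with a *final zone* and a *core*.

- A single ball is forced. It is its own final zone, and its core is empty.
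- Let $\omega,\omega'$ be forced, with final zones $E,K$. Suppose $E\cap K$ is nonempty and misses both cores. Then the concatenation $(\omega,\omega')$ is forced, with final zone $\mathcal L(E\cup K)$ and core $E\cup K$.

This defines a binary tree of zones. The proper descendants of a zone lie in its core. Hence two zones of the tree, neither descending from the other, intersect only if they are siblings. It follows that **every run on a forced configuration performs exactly the merges of its tree**. In particular, the configuration determines the tree.

The *equator* associated with an axis of an ellipsoid is the part of its boundary in the central hyperplane orthogonal to that axis. A forced configuration with final zone $Z$ is *good* if, for some longest axis of $Z$, one endpoint and the whole equator have distance at least $a(Z)^{-3}$ from the core. We call that endpoint the *free tip*. A single ball is good.

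The next lemma shows that Lemma 3.2 is nearly attained when one zone is laid across the tip of another. Haar measure on the isometries of $\mathbb R^d$ is normalized as Lebesgue measure on translations times probability measure on orthogonal maps.

**Lemma 3.4 (Attachment).** *There is $\rho_0\in(0,1)$ with the following property. Let $\omega,\omega'$ be good, with final zones $E,K$, and suppose $\rho:=a(K)/b(E)\le\rho_0$. For a set of isometries $g$ of Haar measure at least $a(E)^{-C}$, the configuration $(\omega,g\omega')$ is good, with last merge $Z=\mathcal L(E\cup gK)$. Moreover, $\delta:=\ln(b(Z)/b(E))$ satisfies:*

1. $c\rho^2\le\delta\le C\rho\,\big(\rho+b(E)/a(E)\big)$;
2. $\big|\ln(a(Z)/a(E))-\beta\delta\big|\le C\delta^2$;
3. *at least a fraction $c$ of the area of $\partial Z$ has distance at least $c\,\delta\,b(Z)$ from the core.*

*Proof.* Write $a=a(E)$. Since $a(K)\ge1$, we have $\rho\ge1/a$. We take $\rho_0$ small, so $a$ is large.

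**Step 1: a reference position.** Use the principal axes of $E$ as coordinates, with $x_1$ pointing to the free tip $p$ and $x_d$ along a shortest axis. Move $K$ to a position $K_0$ in which its distinguished longest axis is parallel to $x_d$, its other axes are parallel to the other coordinate axes, and it touches $E$ externally at $p$. Then $p$ lies on the equator of $K_0$.

Rescale the coordinates so that $E=B$. Now $K_0$ has center $(1+\epsilon)e_1$ and semi-axis $\epsilon\le\rho\,b(E)/a$ along $x_1$. Its semi-axis along $x_d$ is $\rho$, and the others are at most $\rho$. Enlarge those others to $\rho$, obtaining a spheroid $\widehat K$, and put $Z_0=\mathcal L(E\cup\widehat K)$.

By symmetry, $Z_0$ is a spheroid about the $x_1$-axis. Let $\alpha_1,\alpha_2\ge1$ be its axial and transverse semi-axes. Its center is within $\alpha_1-1$ of the origin. The union $E\cup\widehat K$ lies in a ball of radius $1+O(\epsilon+\rho^2)$ and has a point of norm at least $\sqrt{1+\rho^2}$. Hence
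$$c\rho^2\le\max(\alpha_1,\alpha_2)-1\le C(\epsilon+\rho^2). \tag{5}$$

**Step 2: the shape of $Z_0$.** Translate and rescale again so that $Z_0=B$. On $\partial E$, and likewise on $\partial\widehat K$, the function $1-|x|^2$ is a nonnegative polynomial in $x_1$ of degree at most two. It is positive at the common pole $p$, which lies between the centers of the two bodies. So each polynomial has at most one zero on the relevant interval.

By (1), the coordinate $u_1$ is not constant on the contact set. Therefore both zeros exist. Call them $-s$ for $E$ and $t$ for $\widehat K$. Integrating $(u_1+s)(u_1-t)=0$ gives $st=1/d$. Since $t=1-O(\rho)$, we have $1/d\le s\le2/3$.

Thus $-s$ is interior to the range of $x_1$ on $E$, and is a double zero. With $\theta=1-\alpha_2^2/\alpha_1^2$, it follows that $\theta>0$ and
$$E=\Big\{x:|x|^2+\frac{\theta}{1-\theta}(x_1+s)^2\le1\Big\}. \tag{6}$$
Completing the square shows that $E$ has center $-\theta se_1$, and that
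$$\alpha_2=(1-\theta s^2)^{-1/2},\qquad \alpha_1=\alpha_2(1-\theta)^{-1/2}.$$
By (5),
$$c\rho^2\le\theta\le C(\epsilon+\rho^2),\qquad\text{and in particular }\theta\ge ca^{-2}. \tag{7}$$
The first coordinate of $p$ is $-\theta s+1/\alpha_1\ge1-2\theta$, and $\widehat K$ lies beyond $p$. So $t\ge1-2\theta$ and $s=1/d+O(\theta)$. We obtain
$$\ln\alpha_2=\frac{\theta}{2d^2}+O(\theta^2),\qquad \ln\alpha_1=\frac{\beta\theta}{2d^2}+O(\theta^2). \tag{8}$$

**Step 3: $Z_0$ is also the cover of $E\cup K_0$.** The points $te_1\pm\sqrt{1-t^2}\,e_d$ lie in $K_0$. Divide the mass $\nu=s/(s+t)$ equally between them. For $2\le i\le d$, divide the mass
$$\frac{1/d-\nu(1-t^2)\mathbf 1_{i=d}}{1-s^2}$$
equally between the points $-se_1\pm\sqrt{1-s^2}\,e_i$ of $E$. These masses are nonnegative, since $1-t^2\le4\theta\le1/d$. They sum to $1-\nu$, since $\nu t^2+(1-\nu)s^2=st=1/d$. The resulting measure satisfies (1), so $\mathcal L(E\cup K_0)=Z_0$.

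By (6), the point $-e_1$ and the band $\{u\in\partial B:0\le u_1\le1/2\}$ have distance at least $c\theta$ from $E\cup K_0$. In the original coordinates, $a(Z_0)=\alpha_1a$ and $b(Z_0)=\alpha_2b(E)$. The two largest squared semi-axes of $Z_0$ differ by at least $\theta a^2\ge c$.

**Step 4: perturbation.** Return to the original coordinates and put $\eta=a^{-16}$. Consider all isometries $g$ that move each point of $K_0$ by at most $\eta$ and satisfy $E\cap gK_0\ne\emptyset$. The translation by $-\eta e_1/2$ takes $p$ to the center of a ball of radius $\eta/(2a)$ inside $E$. It may be followed by any isometry that moves the translated body by at most $\eta/(2a)$. So these $g$ have Haar measure at least $a^{-C}$.

Every point of $E\cap gK_0$ has $x_1\ge a-\eta$, and so lies within $\sqrt{2a\eta}$ of $p$. The two cores have distance at least $a^{-3}-\eta$ from $p$. Hence the new configuration is forced.

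Apply Lemma 3.3 in the coordinates where $Z_0=B$. The change to these coordinates does not increase distances. The logarithms of $a(Z)$ and $b(Z)$ therefore differ from those for $Z_0$ by $O(a^{-8})=O(\theta^2)$. With (7) and (8), this proves assertions 1 and 2.

In the original coordinates, write $Z=z+AB$ and $Z_0=z_0+A_0B$. Then $|z-z_0|$ and $\|A^2-A_0^2\|$ are $O(a^{-6})$. So is $\|A-A_0\|$, because $A,A_0\succeq I$. By the gap in Step 3, the longest axis remains unique and its direction changes by $O(a^{-6})$. The tips and the equator thus move by $O(a^{-5})$. The far tip and the equator remain at distance at least $ca^{-2}-O(a^{-5})>a^{-3}$ from the core. Hence the configuration is good.

Finally, the perturbed band remains at distance at least $c\theta b(Z)$ from the core. A linear map $M$ multiplies the area element of the sphere at $u$ by $|\det M|\,|M^{-T}u|$. The integral of $|M^{-T}u|$ is at least $c\|M^{-1}\|$ over the band and at most $C\|M^{-1}\|$ over the sphere. This proves assertion 3. ∎

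We fix $\rho_0$ so small that assertions 1 and 2 also give
$$2\delta\le\ln\big(a(Z)/a(E)\big)\le1. \tag{9}$$

## 4 Growth Analysis

### 4.1 Upper Bound

We first show that a zone cannot be much longer than the $\beta$th power of its thickness.

**Lemma 4.1 (Aspect bound).** *Under Assumption 2.1, a zone $Z$ of size $m$ in a pairwise run satisfies $a(Z)\le2dR\,m^C\,b(Z)^\beta$.*

*Proof.* Let $\Phi=a/b^\beta$ and $p=1/C$, where $C\ge1$ is the constant of Lemma 3.2. We prove $\Phi(Z)^p\le(2dR)^pm$ by induction. This is clear for obstacles.

Let $Z=\mathcal L(E\cup K)$ with $a(K)\le a(E)$. If $E$ is an obstacle, then $\Phi(Z)\le2dR$ by Lemma 3.1. Otherwise $E$ is an ellipsoid. Put $\tau=a(K)/a(Z)\le1$. Lemma 3.2 and the inequality $b(K)\le b(Z)$ give, respectively,
$$\Big(\frac{\Phi(E)}{\Phi(Z)}\Big)^p\ge e^{-\tau}\ge1-\tau,\qquad \Big(\frac{\Phi(K)}{\Phi(Z)}\Big)^p\ge\tau^p\ge\tau.$$
Hence $\Phi(Z)^p\le\Phi(E)^p+\Phi(K)^p$, which completes the induction. ∎

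**Theorem 4.1 (Upper bound).** *Under Assumption 2.1, every zone of size at most $n$, where $n\ge2$, in a pairwise run satisfies*
$$\ln a(Z)\le C\Big(1+\frac{\ln R}{\sqrt{\ln n}}\Big)\Psi(n).$$

*Proof.* For real $m\ge1$, let $X(m)$ be the supremum of $\ln a(Z)$ over zones of size at most $m$ in pairwise runs. It is finite by Lemma 3.1, and $X(1)=\ln R$. Fix $1\le M\le m$ and put $r=\exp X(m/M)$.

Take a zone $Z$ of size at most $m$, and repeatedly pass to the child of larger diameter. This gives a sequence $E_0,\dots,E_J=Z$ with $J\le m$, where $E_0$ is an obstacle and
$$E_{j+1}=\mathcal L(E_j\cup K_j),\qquad a(K_j)\le a(E_j).$$
Fewer than $M$ of the $K_j$ have size greater than $m/M$. The others satisfy $a(K_j)\le r$.

Let $i$ be the last index with $b(E_i)\le mr$. It exists because $b(E_0)\le r$. By Lemma 4.1,
$$\ln a(E_i)\le\beta\ln r+C\ln m+\ln(2dR).$$
Apply Lemma 3.1 to the remaining steps. The step from $E_i$, and each step with $a(K_j)>r$, increases $\ln a$ by at most $\ln(2d)$. Every other step increases it by at most $2d/m$. Therefore
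$$X(m)\le\beta X(m/M)+C(M+\ln m)+\ln R.$$

Take $m=m_k:=\beta^{k(k+1)/2}$ and $M=\beta^k$. Then
$$X(m_k)\le\beta X(m_{k-1})+C\beta^k+\ln R,$$
so $X(m_k)\le C\beta^k(k+\ln R)$. Choosing $k=\lceil\sqrt{2\ln n/\ln\beta}\,\rceil$ proves the theorem. ∎

### 4.2 Lower Bound

Lemma 3.4 needs a thick zone to start from.

**Lemma 4.2 (Starting configurations).** *For some $n_0\ge2$ there is a nonempty open, isometry-invariant set $\mathcal B$ of good configurations of $n_0$ balls whose final zones satisfy $b>1/\rho_0$.*

*Proof.* Start with one ball and add balls one at a time. A different ellipsoid contained in the current zone meets its boundary in a nowhere dense set. So boundary points outside the core are dense. We can therefore place the next ball to overlap the zone slightly, miss the core, and lie arbitrarily close to the tangent position at an end of a shortest axis.

The configuration stays forced. The half-width along that axis increases by at least $1/2$, so the volume increases by a factor of at least $1+1/(2b)$. If $b$ stayed bounded, $a$ would grow exponentially in the number of balls, contradicting Lemma 4.1.

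Once $b>1/\rho_0$, add one more ball in the same way, now within $\eta$ of the position $K_0$ in the proof of Lemma 3.4. That proof used the goodness of $\omega$ only to keep the overlap away from its core. The result is therefore good, with a unique longest axis and strict clearance inequalities. These properties, and the overlaps of interiors, survive small perturbations by Lemma 3.3. ∎

For Section 4.3 we also record how many configurations the construction produces. If $\mathcal A$ is an isometry-invariant Borel class of configurations, define
$$|\mathcal A|_n=\operatorname{Leb}\{(p_2,\dots,p_n):(0,p_2,\dots,p_n)\in\mathcal A\},\qquad W_q(\mathcal A)=\sum_nq^{n-1}|\mathcal A|_n.$$
The class of single balls has weight $W_q=1$. For $x\ge0$, define $\kappa(x)\ge0$ by $\kappa\beta^\kappa=x$.

**Lemma 4.3 (Recursive construction).** *There are constants $s_0,\gamma,N_0\ge1$ with the following property. Put*
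$$N(x)=N_0\,\beta^{\kappa(x)^2/2+\gamma\kappa(x)}.$$
*For each integer $x\ge0$ there is an isometry-invariant Borel class $\mathcal A_x$ of good configurations of at most $N(x)$ balls, whose final zones satisfy $x-s_0\le\ln a\le x$. Moreover, $W_q(\mathcal A_x)\ge1$ whenever $q\ge e^{C(x+1)}$.*

*Proof.* Choose $s_0\ge1$ so that $\ln a\le s_0$ on $\mathcal B$. For $x\le s_0$, use single balls. For $x>s_0$ we proceed by induction. Put
$$\kappa=\kappa(x),\qquad \ell=\beta^\kappa,\qquad Y=x/\beta+C_1\ell,$$
where $C_1$ is fixed below.

**The construction.** Start from any member of $\mathcal B$. Denote the successive final zones by $E_j$, and put $x_j=\ln a(E_j)$, $y_j=\ln b(E_j)$ and $\delta_j=y_{j+1}-y_j$. Stop as soon as $x_j>x-1$. Until then, provided $y_j\le Y$, set
$$\rho_j^*=\rho_0\,e^{-(Y-y_j)/(4\ell)},\qquad i_j=\max\{0,\lfloor y_j+\ln\rho_j^*\rfloor\},$$
and attach a member of $\mathcal A_{i_j}$ in any way that satisfies the conclusions of Lemma 3.4. This is possible because $i_j\le y_j\le x-1$, and the ratio $\rho$ of that lemma satisfies
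$$c\rho_j^*\le\rho\le\max(\rho_j^*,e^{-y_j})\le\rho_0.$$
Let $\mathcal A_x$ consist of all configurations obtained on stopping. By (9), $x_j\le x$ throughout.

**The bound $y_j\le Y$.** Inequality (9) also gives $b(E_j)/a(E_j)\le e^{s_0-y_j}$. Assertion 1 of Lemma 3.4 then yields
$$c\,e^{-(Y-y_j)/(2\ell)}\le\delta_j\le C\big(e^{-(Y-y_j)/(2\ell)}+e^{-2y_j}\big). \tag{10}$$
Suppose $y_j\le Y$ for all $j<J$. Since $\delta_j\le1$, comparison with an integral gives
$$\sum_{j<J}\delta_j^2\le C\int_0^{Y+1}\big(e^{-(Y-y)/(2\ell)}+e^{-2y}\big)\,dy\le C\ell.$$
By assertion 2, $x_J\ge\beta y_J-C_2\ell$, with $C_2$ independent of $C_1$. Choose $C_1=C_2/\beta$. Then $x_J\le x$ implies $y_J\le Y$. So the proviso always holds. By the lower bound in (10), the construction stops after a number of steps bounded in terms of $x$.

**The number of balls.** The construction does not depend on $\gamma$ or $N_0$. Put $C_3=2(1+\beta C_1)$, and first suppose $\kappa\ge2C_3$. The number $\kappa'=\kappa-1+C_3/\kappa$ satisfies
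$$\kappa'\beta^{\kappa'}\ge(\kappa-1)(1+C_3/\kappa)\beta^{\kappa-1}\ge(\kappa+\beta C_1)\beta^{\kappa-1}=Y.$$
Hence $\kappa(Y)\le\kappa'\le\kappa-1/2$. Since $\kappa'^2/2\le\kappa^2/2-\kappa+C_3+1$, we get
$$\ell\,N(Y)\le\beta^{C_3+1-\gamma/2}N(x). \tag{11}$$
For $0\le y\le Y\le x$,
$$\frac{d}{dy}\ln N(y)=\frac{(\kappa(y)+\gamma)\ln\beta}{\beta^{\kappa(y)}(1+\kappa(y)\ln\beta)}\ge\frac1\ell.$$
Thus $N(y_j)\le N(Y)e^{-(Y-y_j)/\ell}$. Take $N_0\ge n_0$. By the lower bound in (10), the number of balls is at most
$$n_0+\sum_jN(y_j)\le n_0+CN(Y)\sum_j\delta_je^{-(Y-y_j)/(2\ell)}\le C_4\,\ell\,N(Y),$$
with $C_4$ independent of $\gamma$ and $N_0$. By (11), this is at most $N(x)$ for a sufficiently large $\gamma$. The finitely many $x$ with $\kappa<2C_3$ are covered by enlarging $N_0$.

**The weight.** We have $W_q(\mathcal B)\ge1$ once $q$ exceeds a constant. Fix an unfinished configuration. By Lemma 3.4, invariance and Fubini's theorem, the $m$-tuples that can be attached to it have Lebesgue measure at least $e^{-Cx}|\mathcal A_{i_j}|_m$. Replacing all unfinished configurations by their extensions therefore multiplies their weight by at least $qe^{-Cx}\min_{i<x}W_q(\mathcal A_i)\ge1$. Nothing is counted twice, because a forced configuration determines its tree. Hence $W_q(\mathcal A_x)\ge1$. ∎

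The weight argument applies equally if the construction is stopped earlier by an isometry-invariant Borel rule. Also, $x^3\le\beta^{6\kappa(x)}$, so $\ln(N(x)x^3)\le\frac12(\kappa(x)+C)^2\ln\beta$. It follows that
$$\Psi\big(N(x)\,x^3\big)\le Cx\qquad(x\ge1). \tag{12}$$

**Theorem 4.2 (Lower bound for every order).** *For every sufficiently large $n$, there is a family of at most $n$ unit balls on which every run, pairwise or not, ends with the same single zone $Z$, and*
$$\ln a(Z)\ge c\,\Psi(n).$$

*Proof.* Let $x$ be the largest integer with $N(x)\le n$, and take any member of $\mathcal A_x$. It is forced, and $\ln a(Z)\ge x-s_0$. By (12), $\Psi(n)\le\Psi(N(x+1))\le C(x+1)$. ∎

### 4.3 Random Obstacle Fields

The configurations above are rare, but they are frequent enough to determine the threshold in a random field. Let $\Pi$ be a Poisson process of intensity $\lambda$ on $\mathbb R^d$. The obstacles are the unit balls centered at the points of $\Pi\cap[0,L]^d$.

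Call an ellipsoid *vacant* if no point of the process has distance less than one from its boundary. An ellipsoid returned by Algorithm 1 is vacant whenever its unit neighborhood lies in $[0,L]^d$. Indeed, every obstacle is contained in it or disjoint from it.

**Lemma 4.4 (Vacant ellipsoids).** *Let $D\ge2$, and let $U$ be a Borel set. Consider a family of ellipsoids with $1\le b\le a\le D$ that meet a fixed ball of radius $D$. Suppose each has a part of its boundary, of area at least $\sigma$, at distance greater than one from $U$. For a Poisson process of intensity $\lambda$ outside $U$, the probability that some member is vacant is at most $D^Ce^{-\lambda\sigma/2}$.*

*Proof.* Choose a $1/4$-net within the family for the distance $|z-z'|+\|A-A'\|$. At most $D^C$ members suffice. If an ellipsoid of the family is vacant, then the outer collar of thickness $1/2$ of a nearby net member is empty. By convexity, that collar has volume at least $\sigma/2$ outside $U$. ∎

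**Theorem 4.3 (Threshold).** *There are constants $c,C$ such that the following statements hold with probability tending to one as $\lambda\to0$, for any $L=L(\lambda)\ge3$.*

1. *If $\Psi(\ln L)\le c\ln(1/\lambda)$, every zone of every pairwise run satisfies $a\le\lambda^{-1/(2d)}$.*
2. *If $\Psi(\ln L)\ge C\ln(1/\lambda)$, every pairwise run returns a zone of diameter at least $L/4$.*

*Proof.* Put $\Lambda=\ln(1/\lambda)$.

**Part 1.** Let $r=\lambda^{-1/(2d)}$. If some zone has $a>r$, then by Lemma 3.1 some zone has $r<a\le2dr$. For small $c$, Theorem 4.1 shows that its size is at least $m=\lceil\ln L\rceil$. The expected number of $m$-tuples of centers with diameter at most $4dr$ is at most
$$\lambda L^d(C\lambda r^d)^{m-1}\le\lambda L^de^{-d(m-1)}\le e^d\lambda$$
for small $\lambda$. This tends to zero.

**Part 2, Step 1: seeds.** Put $x=\lceil2\Lambda\rceil$, $N=N(x)$ and $\Sigma=\Lambda^2/\lambda$. Then $\ln N=O((\ln\Lambda)^2)$, so $N=\lambda^{-o(1)}$.

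Run the construction of $\mathcal A_x$, but stop when the surface area of the zone first reaches $\Sigma$. This happens, because an ellipsoid with $b\ge1$ has area at least $ca$. Call the resulting configurations *seeds*, and let $\mathcal S$ be their class. They have at most $N$ balls, and $W_q(\mathcal S)\ge1$ with $q=\lambda^{-C}$.

By Lemma 3.1 and monotonicity of the semi-axes, one attachment multiplies the area by at most a constant. So the final zone $Z$ of a seed has area between $\Sigma$ and $C\Sigma$, and
$$c\,\Sigma^{1/(d-1)}\le a(Z)\le C\Sigma.$$
Lemma 4.1 gives $b(Z)\ge\lambda^{-c}$. By (10), the last attachment has $\delta\ge ce^{-Y/(2\ell)}\ge c/x$. Thus $\delta\,b(Z)\to\infty$, uniformly over seeds.

Fix $m=3d$ and $h=2(2d)^{2m}$. For small $\lambda$, assertion 3 of Lemma 3.4 provides a set $\Gamma\subseteq\partial Z$ of area at least $c\Sigma$, at distance greater than $h+1$ from the core.

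**Step 2: active cubes.** Let $Q\subseteq[0,L]^d$ be a cube of side $\lambda^{-3}$. Call $Q$ *active* if $\Pi\cap Q$ consists of a seed, whose first point is in the central unit cube of $Q$, and other points, called *strays*, such that:

- (a) no stray is within distance $h$ of the boundary of a zone of the seed's tree other than its final zone $Z$;
- (b) no set of diameter at most $h$ contains more than $m$ strays;
- (c) every ellipsoid containing $Z$, of diameter at most $\lambda^{-3}/4$, has a stray at distance less than one from its boundary.

This event depends only on $\Pi\cap Q$. We claim that if $Q$ is active, every pairwise run produces a zone that meets $Z$ and has diameter greater than $\lambda^{-3}/4$.

Suppose not. Then every zone meeting $Z$ lies in $Q$, together with its unit neighborhood. A zone made only of strays has size at most $m$. Otherwise it, or a descendant, would have size between $m+1$ and $2m$, and so diameter at most $h$ by Lemma 3.1, contradicting (b). Hence every such zone has diameter at most $h$.

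By (a), if such a zone meets a non-final zone of the tree, it lies inside that zone, and merging the two changes nothing. By induction, the run therefore performs all the merges of the seed and forms $Z$. The returned zone containing $Z$ is vacant and has diameter at most $\lambda^{-3}/4$. This contradicts (c) and proves the claim.

**Step 3: the probability of being active.** Fix a seed, and let the strays be a Poisson process on $Q$. Let $U$ be the region excluded by (a). The tree has fewer than $2N$ zones, each with $b\ge1$ and area at most $C\Sigma$. So $\operatorname{vol}U\le CN\Sigma$, and (a) has probability at least $\exp(-CN\Lambda^2)$.

Conditionally on (a), the strays are Poisson outside $U$. Condition (b) fails with probability $O(\lambda^{-3d}\lambda^{m+1})=o(1)$.

For (c), let $V\supseteq Z$ be an ellipsoid. The nearest-point projection onto $Z$ maps $\partial V$ onto $\partial Z$, is $1$-Lipschitz, and fixes the core. The preimage of $\Gamma$ in $\partial V$ thus has area at least $c\Sigma$ and distance greater than $h+1$ from the core. Its distance from $U$ exceeds one. By Lemma 4.4, (c) fails with conditional probability at most $\lambda^{-C}e^{-c\Lambda^2}=o(1)$.

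The multivariate Mecke formula [8] states that the expected sum of $f(\omega,\Pi\setminus\omega)$ over ordered $n$-tuples $\omega$ of distinct points of $\Pi$ equals $\lambda^n\int\mathbb E f(\omega,\Pi)\,d\omega$, for $f\ge0$. So the expected number of seeds witnessing that $Q$ is active is at least
$$\tfrac12e^{-CN\Lambda^2}\sum_n\lambda^n|\mathcal S|_n\ge\tfrac12e^{-CN\Lambda^2}(\lambda/q)^N.$$
By (b), an active cube has at most $N+C\lambda^{-3d}$ points, and hence at most $\lambda^{-CN}$ witnesses. Therefore $Q$ is active with probability at least $p_0:=\exp(-CN\Lambda^2)$.

**Step 4: macroscopic growth.** For a large constant in the hypothesis, (12) gives $\ln L\ge Nx^3$. So $[L/3,2L/3]^d$ contains $J=\lceil p_0^{-2}\rceil$ disjoint cubes of side $\lambda^{-3}$. With probability tending to one, at least one of them is active.

Apply Lemma 4.4 with $U=\emptyset$ over dyadic ranges of $a$. The probability that some vacant ellipsoid with $b\ge1$ and diameter greater than $\lambda^{-3}/4$ meets one of the $J$ cubes is at most
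$$J\sum_{D\text{ dyadic},\ D\ge\lambda^{-3}/8}D^Ce^{-c\lambda D}\le J\exp(-c\lambda^{-2}).$$
This tends to zero, since $\ln J=\lambda^{-o(1)}$.

Outside these exceptional events, Step 2 shows that every pairwise run returns a zone that meets $[L/3,2L/3]^d$ and is not vacant. Its unit neighborhood must leave $[0,L]^d$, so its diameter is at least $L/3-1\ge L/4$. ∎

## 5 Examples: Other Implementations

One might expect to lose less space by covering a whole connected group at once, or by recomputing each cover from the original obstacles that it represents. In the worst case both are exponential, even for collinear balls.

**Proposition 5.1 (Exponential growth).** *Let $k\ge1$.*

1. *If each step merges a whole connected component, some family of $2k+1$ unit balls produces a zone with $a\ge d^{k/2}$.*
2. *If each cover is recomputed as $\mathcal L$ of its original obstacles, some pairwise run on $k+2$ unit balls produces a zone with $a\ge\big((1+\sqrt d)/2\big)^k$.*

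*In both variants, $n$ unit balls produce only zones with $a\le nd^{\,n-1}$.*

*Proof.* For the first variant, start from $E_0=B$. Place a unit ball externally tangent to $E_j$ at each end of its $x_1$-axis, and let $E_{j+1}$ be the cover of the three bodies. By symmetry, $E_j$ is a centered spheroid. Let $a_j$ and $w_j$ be its axial and transverse semi-axes.

If $w_{j+1}>w_j$, then $E_j$ is interior to $E_{j+1}$, and all contact points lie on the two new balls. Then (1) gives $(d-1)/d\le w_{j+1}^{-2}$. By induction, $w_j^2\le d/(d-1)$ for all $j$. Since $E_{j+1}$ contains $(a_j+1)e_1+e_2$, we obtain
$$a_{j+1}\ge\sqrt d\,(a_j+1). \tag{13}$$
The radius of curvature at a tip of $E_{j+1}$ is $w_{j+1}^2/a_{j+1}<1$. So the two balls do not reach the tips, and $a_{j+1}>a_j+2$. Hence the three bodies form the only nontrivial component at stage $j$.

For the second variant, take collinear balls whose centers span an interval of length $X$. Their cover is centered at the midpoint. Its contact points are extreme points of their convex hull, and so have axial distance at least $X/2$ from the midpoint. By (1), the axial semi-axis is at least $\sqrt d\,X/2$. A new ball tangent at a tip therefore multiplies $X$ by at least $(1+\sqrt d)/2$. Start with two tangent balls and repeat.

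In either variant, John's theorem gives $a(Z)\le d\sum_ia(Z_i)$, where the $Z_i$ are the children of $Z$. The upper bound follows by induction. ∎

For $d=3$, recursion (13) gives $a_{10}>800$. Thus 21 unit balls, of which only the middle three have any contact, produce a zone more than 1600 units long.

**Remark.** SCvx-fast is formulated for nonsmooth convex zones, so convex hulls could serve as covers. A hull zone formed from $n$ unit balls has $a\le n$. The argument for Part 1 of Theorem 4.3 then shows that, with probability tending to one, all hull zones have $a\le\lambda^{-1/(2d)}$ whenever $\ln L\le\lambda^{-1/(2d)}$. Pairwise ellipsoidal merging already produces a macroscopic zone at $\ln L=\exp\big(O((\ln\ln(1/\lambda))^2)\big)$.

## 6 Conclusions

In fixed dimension, repeated pairwise minimum-volume covering can turn $n$ unit balls into a keep-out zone of diameter $\exp(\Theta(\Psi(n)))$, and no larger. No choice of order or grouping in Algorithm 1 improves this worst case, while merging whole components or recomputing covers makes it exponential. The same function $\Psi$ determines when pairwise merging of sparse Poisson unit balls produces a macroscopic zone. These laws are asymptotic. We have not optimized their constants or determined whether the random threshold is sharp. Where free space matters, convex hulls avoid the superpolynomial growth altogether.
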